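# The price of an unknown graph in change-point detection for stationary graph signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a change-point detector for a stream of stationary graph signals gains from knowing the graph. Stationarity makes the graph Fourier basis an eigenbasis of the noise covariance, so one may hope to learn it from the stream. Consider a change in the mean that involves $s$ of the $p$ graph frequencies, in a stream of length $T\gtrsim p$. We determine the minimax detection rate over an unknown graph, up to constants, for every power spectral density. For slowly varying spectra and sparse changes, the rate passes from $\sqrt{p\log\log T}$, where sparsity is useless, through $sp\sqrt{\log p/T}$, to the known-graph rate $s\log p$. The last is reached only at $T\asymp p^2/\log p$. A detector based on principal components attains the lower bound. For estimating the mean, no stream length restores the known-graph rate.

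## 1 Introduction

A change in the mean of a $p$-dimensional stream is much easier to detect when it is sparse in a known basis. For signals on a graph, the natural basis is that of the Graph Fourier Transform (GFT). De la Concha, Vayatis and Kalogeratos (2021) build change-point detectors on two hypotheses: the means have a sparse GFT, and the noise is stationary over the graph. One known transform then makes the signal sparse and the noise uncorrelated.

They remark that Principal Component Analysis (PCA) could also decorrelate the data, and they name interpretability as what would be lost. This suggests improving their results by removing the graph from the input. Indeed, PCA estimates the Fourier basis itself, and a number of observations proportional to $p$ suffices to whiten the noise approximately. We determine how far this improvement can go.

With the graph known, the detection rate is that of Liu, Gao and Samworth (2021), who extend Collier, Comminges and Tsybakov (2017). Pilliat, Carpentier and Verzelen (2023) treat multiple changes. For general unknown covariances, Liu et al. (2021) and Blanchard and Fermanian (2021) study dense changes. Cai and Wang (2021) and Kotekal and Gao (2024) study sparsity over known groups. In all the sparse models just listed, the basis is given. A mean that lies in the span of a few unknown eigenvectors of the covariance is the envelope structure of Cook, Li and Chiaromonte (2010). We know of no minimax detection rate for it.

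Our main contribution is this rate, for every power spectral density. Up to constants, losing the graph amounts to merging any $k$ frequencies whose powers agree to relative precision $\sqrt{k/T}$ into a single $k$-dimensional one. The resulting formula is a maximum over $k$, and its $k=1$ term is the rate of Liu et al. (2021). The other terms can be larger by a power of $p$.

Sec. 2 fixes the notation. Sec. 3 states the problem and describes the detector. Sec. 4 gives the lower and upper bounds, and Sec. 5 evaluates them for three kinds of spectra. The proofs are in Appendix A.

## 2 Basic concepts and notations

We write $[p]=\{1,\dots,p\}$, $\mathbb I$ for the identity matrix, and $e_i$ for the standard basis vectors. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The $a$-th largest eigenvalue of a symmetric matrix $A$ is $\operatorname{eig}_a(A)$. The restriction of a vector $z$ to a set $B$ is $z_B$. The symbols $c,C$ denote positive constants that may change between lines.

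**Definition 1.** A **graph shift operator** (GSO) of a weighted undirected graph on $p$ nodes is a symmetric matrix $S=U\Theta U^\top$ whose off-diagonal support is the edge set. Here $U$ is orthogonal and $\Theta$ is diagonal. The **GFT** of $y\in\mathbb R^p$ is $U^\top y$.

**Definition 2** (Marques et al., 2017; Perraudin and Vandergheynst, 2017). A centered graph signal is **stationary** if its covariance is $\Sigma=UDU^\top$ with $D=\operatorname{diag}(P)$. The vector $P$ is its **power spectral density** (PSD).

We number the frequencies so that $P_1\ge\dots\ge P_p>0$. The next notion depends on the stream length $T$.

**Definition 3.** The **width** of $B\subset[p]$ is $\log(\max_{j\in B}P_j/\min_{j\in B}P_j)$. A **$k$-cluster** is a set of $k$ frequencies of width at most $\sqrt{k/T}$. The largest number of disjoint $k$-clusters is denoted by $m_k$.

Thus $m_1=p$, $km_k\le p$, and $m_k=0$ for $k>p$.

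## 3 Change-point detection over an unknown graph

### 3.1 Problem formulation

We use the model of de la Concha et al. (2021), with at most one change and with the graph withheld:

1. The signals $y_t\sim\mathcal N(\mu_t,\Sigma)$, $t=1,\dots,T$, are independent, with $\Sigma=UDU^\top$.
2. The vectors $U^\top\mu_t$ are supported on a common set of at most $s$ frequencies, where $1\le s\le p$.
3. The values $P$ and $s$ are known. The orthogonal matrix $U$ is unknown.

Under $H_0$ the mean is constant. Under $H_1(\rho)$ it has a single jump $\delta=\mu_\tau-\mu_{\tau+1}$ at an unknown time $\tau$, with energy
$$
\frac{\tau(T-\tau)}{T}\,\delta^\top\Sigma^{-1}\delta\ \ge\ \rho .
$$
The risk of a test is its largest type I error plus its largest type II error, both taken over the means and over $U$. Let $\mathcal R(\rho)$ be the infimum of this risk over all tests.

Put $J=\lfloor\log_2T\rfloor$ and $L=\log(1+J)$, which is of order $\log\log T$. We will show that the critical energy is
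$$
\psi=L+s\log\Big(1+\frac{pL}{s^2}\Big)+\max_{1\le k\le p}\left\{s\sqrt{k\log\Big(1+\frac{m_kL}{s^2}\Big)}+\sqrt{k\min(s,m_k)\,L}\right\}.\tag{1}
$$

### 3.2 A detector based on principal components

***Cells.*** A Fourier vector may be spread over many principal components, so we pool the components into cells. Fix a power of two $K\ge8$.

For a power of two $k$, a *$k$-block* is a set $\{lk+1,\dots,(l+1)k\}$ with $l\in\mathbb Z$. It is *flat* if it lies in $[p]$ and is a $k$-cluster. An index $i$ is *$k$-crowded* if it belongs to an interval $I\subset[p]$ such that the flat $k$-blocks contained in $I$ cover at least a quarter of $I$. Every index is 1-crowded. Let $k_i$ be the largest $k$ for which $i$ is $k$-crowded, and put $r_i=Kk_i$.

For each $i\in[p]$, select the $2r_i$-block containing $i$ and its two neighbours. Any two selected blocks are nested or disjoint. The nonempty intersections of the maximal ones with $[p]$ therefore form a partition $\mathcal C$, whose elements are the *cells*. A cell has *level* $k$ if it comes from a block of length $2Kk$.

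***Statistic.*** The null mean of a cell's energy depends on the unknown $U$. We remove it by subtracting the energy of a pure-noise vector. We then apply the soft threshold $f_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$.

> **Algorithm 1: PCA-based change-point detector**
>
> **Input:** the stream, $P$, $s$, and constants $K,C_1,C_2$.
>
> 1. Set $n=\lfloor T/8\rfloor-1$, $\lambda=C_1\psi/s$, and $\zeta_l=(y_{T-2l}-y_{T-2l-1})/\sqrt2$ for $l=0,\dots,n$.
> 2. Compute the eigenvalues $\hat P_1\ge\dots\ge\hat P_p$ and unit eigenvectors $\hat u_a$ of $n^{-1}\sum_{l=1}^n\zeta_l\zeta_l^\top$.
> 3. For every power of two $t\le T/4$, compute
> $$X_t=\frac1{\sqrt{2t}}\sum_{l=1}^t\big(y_l-y_{\lfloor T/2\rfloor+l}\big),\qquad Z_a=\frac{\hat u_a^\top X_t}{\hat P_a^{1/2}},\qquad Z'_a=\frac{\hat u_a^\top\zeta_0}{\hat P_a^{1/2}},$$
> $$F_t=\sum_{B\in\mathcal C}f_\lambda\big(\|Z_B\|^2-\|Z'_B\|^2\big).$$
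> 4. Repeat Steps 1–3 on the time-reversed stream.
> 5. Declare a change if some $F_t$ exceeds $C_2\psi$.

The dyadic scan over $t$ follows Liu et al. (2021). Sums of thresholded energies are also used there and in Collier et al. (2017).

## 4 Minimax approach

**Theorem 1 (lower bound).** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all $p,s,P$ and all $T\ge\max(p,4)$,*
$$\mathcal R(c_\epsilon\psi)\ge1-\epsilon .$$

The bound applies to any method that infers the number of change-points, since such a method must distinguish none from one.

The proof rotates the Fourier basis at random inside each cluster. Priors on the orthogonal group were used by Wahl (2021) to bound the estimation error of principal subspaces. For testing we need a stronger conclusion: two posterior draws of a Fourier vector must be nearly orthogonal, with Gaussian tails. We obtain it from the curvature of $SO(k)$, a standard tool for matrix models.

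**Theorem 2 (upper bound).** *For every $\epsilon\in(0,1)$ there are constants $K,C_1,C_2,C_3$, depending only on $\epsilon$, with the following property. For all $p,s,P$ and all $T\ge C_3p$, Algorithm 1 has risk at most $\epsilon$ against $H_1(C_3\psi)$.*

*The same test keeps this guarantee if the true PSD is any $P'$ satisfying $P'_j/P'_{j+1}\ge P_j/P_{j+1}$ for all $j$.*

No eigengap or bound on the condition number is assumed. By the last sentence, a lower bound on the spacings of the log-PSD is enough to run the test.

The proof needs a finite-sample bound on the spread of a population eigenvector over the sample eigenvectors. Such overlaps are described asymptotically by Ledoit and Péché (2011), and for deformed Wigner matrices by Benigni (2020). We derive the bound we need by combining resolvent martingales, as in von Soosten and Warzel (2019), with rank-one updates, as in Srivastava and Vershynin (2013).

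For comparison, the rate when $U$ is known is (Liu et al., 2021)
$$
\psi_0=\begin{cases}\sqrt{pL}&\text{if }s\ge\sqrt{pL},\\ L+s\log(epL/s^2)&\text{otherwise.}\end{cases}
$$
Up to constants, this is (1) with the maximum restricted to $k=1$. The price of the unknown graph is therefore $\psi/\psi_0$.

The guarantees of de la Concha et al. (2021) concern estimation of the mean, and their sparse risk bound involves $p$ only through $\log p$. A simpler argument shows that no such bound survives the loss of the graph, even for one segment and one frequency.

**Proposition 1.** *Let $T\ge p\ge3$ and $P_1\le\chi P_p$. Suppose that $\mu_t=\mu=\sqrt{P_1}\,Ue_1$ for all $t$. There is $c_\chi>0$, depending only on $\chi$, such that*
$$\inf_{\hat\mu}\sup_U\mathbb E\|\Sigma^{-1/2}(\hat\mu-\mu)\|^2\ge c_\chi\,p/T .$$

The sample mean has risk $p/T$, so sparsity gains at most a constant factor here. With $U$ known, thresholding the GFT gives $O(\log p/T)$.

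***Which graphs are used.*** Every orthogonal $U$ is the Fourier basis of a GSO with distinct eigenvalues. The lower bounds also hold for Laplacians with positive weights, when applied to the $p-1$ nonconstant frequencies. To see this, let the columns of $V$ be any orthonormal basis of $\mathbf 1^\perp$, and let $\Theta$ be diagonal with distinct entries in $(0,1)$. Then
$$V(p\mathbb I+\Theta)V^\top=p\mathbb I-\mathbf 1\mathbf 1^\top+V\Theta V^\top$$
has distinct eigenvalues, zero row sums and negative off-diagonal entries.

## 5 Examples

Throughout this section, $T\ge C_3p$.

*Scenario I: slowly varying PSD.* Suppose that $\log(P_j/P_{j+1})\ge c_1/p$ for all $j$, and that $\log(P_j/P_{j+1})\le c_2/p$ for $j\ge p/2$. This covers $P_j=2-j/p$ and every power law $P_j=j^{-\beta}$ with $\beta>0$. Put $b=\max(1,p^2/T)$.

A set of $k$ frequencies has width at least $c_1(k-1)/p$, so $m_k=0$ for $k>Cb$. For $k=\max(1,\lfloor cb\rfloor)$, any $k$ consecutive indices beyond $p/2$ form a cluster, so $m_k\asymp p/k$. The functions $k\log(1+pL/(ks^2))$ and $\min(sk,p)$ are nonnegative, nondecreasing and concave in $k>0$. Hence
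$$
\psi\asymp L+s\log\Big(1+\frac{pL}{s^2}\Big)+s\sqrt{b\log\Big(1+\frac{pL}{bs^2}\Big)}+\sqrt{\min(sb,p)L}.
$$
For a fixed $\gamma>0$, with $s\le p^{1/2-\gamma}$ and $T$ at most polynomial in $p$, this gives:

| Stream length | Graph known | Graph unknown |
|---|---|---|
| $T\le s^2p/L$ | $s\log p$ | $\sqrt{pL}$ |
| $s^2p^{1+\gamma}\le T\le p^2/\log p$ | $s\log p$ | $sp\sqrt{\log p/T}$ |
| $T\ge p^2/\log p$ | $s\log p$ | $s\log p$ |

The graph can thus be dropped at constant cost if and only if $T\gtrsim p^2/\log p$.

*Scenario II: rapidly decaying PSD.* If $\log(P_j/P_{j+1})\ge c/\sqrt p$ for all $j$, clusters have bounded size. Then $\psi\asymp\psi_0$, and PCA replaces the graph as soon as $T\gtrsim p$.

*Scenario III: nearly white noise.* If $\log(P_1/P_p)\le\sqrt{p/T}$, then $m_p=1$ and $\psi\asymp\sqrt{pL}+L$ for every $s$. A change in one frequency is as hard to detect as an arbitrary change.

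## 6 Conclusion

Formula (1) gives, for every PSD, the energy needed to detect a spectrally sparse change without the graph. For slowly varying spectra, knowing the graph improves the detection rate until the stream length is nearly quadratic in the number of nodes.

The upper bound concerns one change and streams with $T\gtrsim p$. The detector is tuned with $s$ and with a bound on the PSD spacings, and we have not proved full adaptation to either. The least favourable graphs are dense and weighted. The rate for an unknown graph of bounded degree remains open.

## Appendix A. Proof of Theorems 1 and 2 and Proposition 1

Besides textbook inequalities, we use four published results.

**Fact 1** (Davidson and Szarek, 2001). Let $W=n^{-1}\sum_{l=1}^nz_lz_l^\top$, where the $z_l\sim\mathcal N(0,\mathbb I_p)$ are independent and $n\ge p$. With probability at least $1-2e^{-x^2/2}$, all eigenvalues of $W^{1/2}$ are within $(\sqrt p+x)/\sqrt n$ of 1.

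**Fact 2** (Bakry–Émery; Anderson et al., 2010, Sec. 4.4 and App. F). With the Frobenius metric, $SO(k)$ has Ricci curvature $(k-2)/4$. Consider a probability measure with density proportional to $e^{f}$ relative to Haar measure. Suppose that $f$ is smooth and its second derivative along unit-speed geodesics is at most $(k-2)/4-\kappa$, with $\kappa>0$. Then every 1-Lipschitz $g$ satisfies $\mathbb P(|g-\mathbb Eg|>r)\le2e^{-\kappa r^2/2}$.

**Fact 3** (Chen et al., 2015, Theorem 1). Let $(X_1,\dots,X_m)$ be centered jointly Gaussian vectors whose joint covariance is at most $q\operatorname{diag}(\operatorname{Cov}X_1,\dots,\operatorname{Cov}X_m)$. For nonnegative measurable $f_j$,
$$\mathbb E\prod_jf_j(X_j)\le\prod_j\big(\mathbb Ef_j(X_j)^q\big)^{1/q}.$$

**Fact 4** (Ostrowski; Horn and Johnson, 2013, Theorem 4.5.9). For symmetric $A$ and invertible $\Phi$, we have $\operatorname{eig}_a(\Phi^\top A\Phi)=t_a\operatorname{eig}_a(A)$, where $t_a$ lies between the extreme eigenvalues of $\Phi^\top\Phi$.

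### A.1 The lower bound

**Lemma 1.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ such that the following holds. Let $k\le T$, and let $\Lambda$ be a $k\times k$ diagonal matrix with entries in $[1,1+4c_0\sqrt{k/T}]$. Draw $O$ uniformly from $SO(k)$, and then $\zeta_1,\dots,\zeta_T$ independently from $\mathcal N(0,O\Lambda O^\top)$. Let $O',O''$ be conditionally independent draws from the law of $O$ given $(\zeta_t)$, and let $\sigma$ be an independent uniform sign. For all $j\in[k]$ and $x\ge0$,*
$$\mathbb E\exp\big(x\sigma\langle O'e_j,O''e_j\rangle\big)\le\exp\big(C_0\min(x,x^2/k)\big).$$

*Proof.* Put $q=\sigma\langle O'e_j,O''e_j\rangle$. Since $q$ is symmetric and $|q|\le1$, the left side is at most $\cosh x\le\exp\min(x,x^2/2)$. It remains to prove the bound $e^{Cx^2/k}$ for $k\ge4$.

The posterior density is proportional to $e^{f}$, where
$$f(O)=\tfrac12\operatorname{tr}(MOEO^\top),\qquad M=\sum_t\zeta_t\zeta_t^\top-T\mathbb I,\qquad E=\mathbb I-\Lambda^{-1}.$$
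We have $\|E\|\le4c_0\sqrt{k/T}$. By Fact 1, $\|M\|\le C\sqrt{kT}$ with probability at least $1-2e^{-k}$, with $C$ independent of $c_0$.

Fix data for which this bound holds. Unit-speed geodesics have the form $u\mapsto e^{uX}O$, with $X$ skew-symmetric and $\|X\|_F=1$. Writing $N=OEO^\top$, the second derivative of $f$ at $u=0$ is
$$\tfrac12\operatorname{tr}\big(M(X^2N-2XNX+NX^2)\big)\le2\|M\|\|E\|\le k/16,$$
provided $c_0$ is small. Since $(k-2)/4\ge k/8$, Fact 2 applies with $\kappa=k/16$.

The posterior is invariant under changing the signs of two columns of $O$, so $Oe_j$ has posterior mean zero. Apply Fact 2 to $g(O')=\langle O'e_j,O''e_j\rangle$ with $O''$ fixed. For $0\le r\le1$, this gives
$$\mathbb P(|q|>r)\le2e^{-kr^2/32}+2e^{-k}\le4e^{-kr^2/32}.$$
The probability is zero for $r>1$. Integrating gives $\mathbb Eq^{2l}\le4\,l!\,(32/k)^l$. The odd moments vanish, so $\mathbb Ee^{xq}\le e^{Cx^2/k}$. ∎

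***Proof of Theorem 1.*** Fix $k$ with $m=m_k\ge1$, and take $m$ disjoint $k$-clusters. Let $R=\lceil c_0^{-2}\rceil$ and $k'=\lceil k/R\rceil$. Divide the range of $\log P$ on each cluster into $R$ equal parts. One part contains at least $k'$ frequencies. We thus obtain $m$ disjoint sets $B$ of size $k'$ and width at most $\sqrt{k/T}/R\le c_0\sqrt{k'/T}$. Let $j(B)$ minimize $P_j$ over $B$, and put $\gamma_B=P_{j(B)}/2$.

*The priors.* Under both hypotheses, $U$ acts on the sets $B$ by independent uniform rotations $O_B\in SO(k')$, and is the identity elsewhere. Under $H_0$, let $\mu_t=0$.

Under $H_1$, fix $x>0$ and an integer $1\le s'\le\min(s,m)$. Draw independently a uniform collection $\mathcal A$ of $s'$ of the sets, uniform signs $\sigma_B$, and a uniform $\tau\in\{1,2,4,\dots,2^{J-1}\}$. Put
$$v=\sum_{B\in\mathcal A}\sigma_B\sqrt{x\gamma_B}\;Ue_{j(B)},\qquad\mu_t=\tau^{-1/2}v\,\mathbf 1\{t\le\tau\}.$$
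These means use $s'$ frequencies. Since $v^\top\Sigma^{-1}v=s'x/2$ and $\tau\le T/2$, the energy is at least $s'x/4$.

*A more informative experiment.* Let $\Gamma$ be diagonal, with entries $\gamma_B$ on each $B$ and $P_j/2$ elsewhere. Write $y_t=\mu_t+\xi_t+\zeta_t$, where, given $U$, the vectors $\xi_t\sim\mathcal N(0,\Gamma)$ and $\zeta_t\sim\mathcal N(0,\Sigma-\Gamma)$ are independent. Reveal both $(\zeta_t)$ and $(\mu_t+\xi_t)$. This can only reduce the risk.

The sequence $(\zeta_t)$ has the same law under both priors, and $\Gamma$ is deterministic. Conditioning on $(\zeta_t)$, the second-moment formula for Gaussian location mixtures gives
$$1+\chi^2=\mathbb E\exp\sum_t\mu_t'^\top\Gamma^{-1}\mu''_t=\mathbb Ee^{\vartheta X}.$$
Here $\chi^2$ is the divergence of the alternative mixture from the null mixture. Primes denote two conditionally independent draws given $(\zeta_t)$, and
$$X=v'^\top\Gamma^{-1}v'',\qquad\vartheta=\min(\tau',\tau'')/\sqrt{\tau'\tau''}\in(0,1].$$
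The variables $X$ and $\vartheta$ are independent, and $\mathbb E\vartheta\le J^{-1}\sum_{l\in\mathbb Z}2^{-|l|/2}\le6/J$.

On $B$, the covariance of $\zeta_t/\sqrt{\gamma_B}$ is $O_B\Lambda O_B^\top$, where $\Lambda$ has entries $P_j/\gamma_B-1\in[1,1+4c_0\sqrt{k'/T}]$. Different sets are independent, and
$$X=x\sum_{B\in\mathcal A'\cap\mathcal A''}\sigma'_B\sigma''_B\langle O'_Be_{j(B)},O''_Be_{j(B)}\rangle .$$
Given $\beta>0$, choose $x=\max(\beta/C_0,\sqrt{k'\beta/C_0})$. Lemma 1 and Hoeffding's comparison of hypergeometric and binomial laws yield
$$\mathbb Ee^X\le\mathbb Ee^{\beta|\mathcal A'\cap\mathcal A''|}\le\Big(1+\frac{s'}m(e^\beta-1)\Big)^{s'}\le\exp\min\Big\{s'\beta,\ \frac{s'^2}{m}(e^\beta-1)\Big\}.\tag{2}$$

Put $\iota=\epsilon^2/2$, and suppose that the right side of (2) is at most $e^{\iota L}$. By Jensen's inequality and convexity of the exponential,
$$1+\chi^2\le\mathbb Ee^{\vartheta\iota L}\le1+\iota(e^L-1)\mathbb E\vartheta\le1+6\iota .$$
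Every test then has risk at least $1-\frac12\sqrt{6\iota}\ge1-\epsilon$, against alternatives of energy at least $cs'(\beta+\sqrt{k\beta})$.

*Choice of parameters.* Two choices make the right side of (2) at most $e^{\iota L}$.

- Take $s'=\min(s,m)$ and $\beta=\iota L/s'$. The energy is at least $c\iota\big(L+\sqrt{k\min(s,m)L}\big)$.
- If $s\le m$, take $s'=s$ and $\beta=\log(1+\iota mL/s^2)$. With $\ell=\log(1+mL/s^2)$ we have $\beta\ge\iota\ell$, so the energy is at least $c\iota\,s(\ell+\sqrt{k\ell})$.

If $s>m$, then $s\sqrt{k\ell}\le\sqrt{kmL}$, which the first choice covers. The second choice with $k=1$ and $m=p$ gives the term $s\log(1+pL/s^2)$. Every term of (1) is therefore a lower bound, up to a constant. ∎

### A.2 The cells

**Lemma 2.** *For every $i\in[p]$ and every power of two $k$:*

1. *$\sum_{j:|j-i|\ge r_i}\big(\log(P_i/P_j)\big)^{-2}\le128\,T/K$.*
2. *The set $\{a\in[p]:|a-i|<2r_i\}$ meets at most three cells.*
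3. *The cells of level at least $k$ have total size at most $160K\,km_k$.*

*Proof.* (1) Put $k=2k_i$, so that $i$ is not $k$-crowded. Let $|j-i|\ge r_i\ge4k$, and let $I$ be the interval with endpoints $i$ and $j$. The $k$-blocks contained in $I$ cover at least half of it, and the flat ones cover less than a quarter. So at least $|I|/(4k)$ of them have width greater than $\sqrt{k/T}$. As $P$ is monotone,
$$|\log(P_i/P_j)|\ge|i-j|/(4\sqrt{kT}).$$
Summing gives the bound $16kT\cdot4/r_i=128T/K$.

(2) The three blocks selected for $i$ cover this set, and each lies in one maximal block.

(3) Let $\mathcal L_k$ be the union of the flat $k$-blocks, so that $|\mathcal L_k|\le km_k$. If $k'\ge2k$, a flat $k'$-block contains at most $\sqrt{k'/k}$ non-flat $k$-blocks, because their widths sum to at most $\sqrt{k'/T}$. Hence, for all $k'\ge k$, the set $\mathcal L_k$ covers at least a quarter of every flat $k'$-block.

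Let $a$ lie in a cell of level $k'\ge k$. Then $|a-i|<4Kk'$ for some $k'$-crowded index $i$. Let $I$ be an interval showing that $i$ is $k'$-crowded. We have $|I|\ge k'$ and $|I\cap\mathcal L_k|\ge|I|/16$. The smallest interval containing $I$ and $a$ has size at most $5K|I|$, so $\mathcal L_k$ has density at least $1/(80K)$ in it.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. The union of all the intervals just constructed therefore has size at most $160K|\mathcal L_k|$. ∎

### A.3 Fourier vectors in the PCA basis

In this subsection $W$ is as in Fact 1, and all constants are absolute.

**Lemma 3.** *Let $A_0$ be a deterministic, symmetric and invertible matrix. Suppose that $G_0=A_0^{-1}$ satisfies $\|G_0\|_F\le h\le\sqrt n/4$ and $\operatorname{tr}G_0<n$. Put*
$$\alpha=(1-\operatorname{tr}G_0/n)^{-1},\qquad A_n=A_0+\alpha W-\mathbb I .$$
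*For a fixed unit vector $e$, put $w=\|G_0e\|$ and define the Hilbert norm*
$$\|H\|_\star^2=\frac{\|H\|_F^2+(\operatorname{tr}H)^2}{h^2}+\frac{\|He\|^2}{w^2}.$$
*There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le Ch^2/n$, on which $A_n$ is invertible, has as many positive eigenvalues as $A_0$, and satisfies $\|A_n^{-1}-G_0\|_\star\le1$. Moreover,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|A_n^{-1}-G_0\|_\star^2\big]\le Ch^2/n .$$

*Proof.* Define $A_l=A_{l-1}+(\alpha z_lz_l^\top-\mathbb I)/n$, and write $G_l=A_l^{-1}$ when it exists.

*One step.* Condition on $z_1,\dots,z_{l-1}$, and suppose that $G=G_{l-1}$ satisfies $\|G-G_0\|_\star\le1$. Then $\|G\|_F\le2h\le n/2$ and $\|Ge\|\le2w$. The matrix
$$H=(A_{l-1}-\mathbb I/n)^{-1}=(\mathbb I-G/n)^{-1}G$$
has the same inertia as $G$, and $H-G=HG/n$. Consequently,
$$\|H\|_F\le4h,\qquad\|He\|\le4w,\qquad|\operatorname{tr}(H-G_0)|\le3h .$$
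Write $z=z_l$ and $Y=z^\top Hz-\operatorname{tr}G_0$. Gaussian moment bounds give $\|Y\|_{L^4}\le Ch$. Call the step *bad* if $|Y|>n/2$. This has probability at most $Ch^2/n^2$.

If the step is not bad, then $1+\alpha z^\top Hz/n=\alpha(1+Y/n)>0$. By the matrix determinant lemma, $H^{-1}+u\alpha zz^\top/n$ is invertible for all $u\in[0,1]$. So $A_l$ has the same inertia as $A_{l-1}$. The Sherman–Morrison formula gives $G_l=H-Hzz^\top H/(n+Y)$. Since $H-G=H^2/n-H^2G/n^2$, we obtain $G_l-G=M_l+R_l$, where
$$M_l=-\frac1nH(zz^\top-\mathbb I)H,\qquad R_l=\frac{Y\,Hzz^\top H}{n(n+Y)}-\frac{H^2G}{n^2}.$$
At a bad step, keep this definition of $M_l$ and set $R_l=0$.

The bound
$$\|Hzz^\top H\|_\star\le\sqrt2\,\|Hz\|^2/h+\|Hz\|\,|z^\top He|/w$$
shows that its left side has $L^4$ norm at most $Ch$. Also $\|H^2G\|_\star\le Ch^2$. Hence, conditionally on the past,
$$\mathbb EM_l=0,\qquad\mathbb E\|M_l\|_\star^2\le Ch^2/n^2,\qquad\mathbb E\|R_l\|_\star^2\le Ch^4/n^4 .$$

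*All steps.* Stop at the first step that is bad or has $\|G_l-G_0\|_\star>1$. Let $\mathcal G$ be the event that none of the $n$ steps causes a stop. Let $\Xi$ be the sum of $M_l+R_l$ over the steps performed, including the last. Orthogonality of martingale increments and Minkowski's inequality give
$$\mathbb E\|\Xi\|_\star^2\le Ch^2/n+C(h^2/n)^2\le Ch^2/n .$$
If we stop at a step that is not bad, then $\|\Xi\|_\star>1$. Thus $\mathbb P(\mathcal G^c)\le n\cdot Ch^2/n^2+\mathbb E\|\Xi\|_\star^2\le Ch^2/n$. On $\mathcal G$ we have $\Xi=G_n-G_0$. ∎

Let $(\hat P_a,\hat u_a)$ be the eigenpairs of $D^{1/2}WD^{1/2}$, in decreasing order. Let $\Phi$ have columns $\phi_a=\hat P_a^{-1/2}D^{1/2}\hat u_a$. Then
$$\Phi^\top W\Phi=\mathbb I,\qquad\Phi^\top D^{-1}\Phi=\operatorname{diag}(1/\hat P_a).\tag{3}$$
Put $\Omega=\{\|W-\mathbb I\|\le1/2\}$. On $\Omega$, the matrices $\Phi\Phi^\top=W^{-1}$ and $\Phi^\top\Phi$ have their spectra in $[2/3,2]$.

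**Lemma 4.** *Let $i\in[p]$, let $r\ge1$ be an integer, and let $\kappa<\infty$ satisfy*
$$\kappa n\ge p+\sum_{j:|j-i|\ge r}\big(\log(P_i/P_j)\big)^{-2}.$$
*Then $\mathbb E\big[\mathbf 1_\Omega\sum_{a:|a-i|\ge2r}(\phi_a^\top e_i)^2\big]\le C\kappa$.*

*Proof.* The sum over $a$ is at most 2 on $\Omega$, so we may assume $\kappa\le1/64$. Put $\eta=\sqrt{r/(\kappa n)}$. Let $\Delta$ be diagonal, with entries $\eta$ for $i-r<j\le i$, entries $-\eta$ for $i<j<i+r$, and zeros elsewhere. Set
$$A_0=\mathbb I-P_iD^{-1}+\Delta .$$
Its first $i$ diagonal entries are positive and the others are negative. Those with $|j-i|<r$ have modulus at least $\eta$. For the others, use $|1-e^x|^{-1}\le1+1/|x|$. This gives
$$\|A_0^{-1}\|_F^2\le2r/\eta^2+2\kappa n=4\kappa n=:h^2,\qquad|\operatorname{tr}A_0^{-1}|\le\sqrt p\,h\le2\kappa n<n .$$
Apply Lemma 3 with $e=e_i$, and work on $\mathcal G\cap\Omega$. Put $A=A_n-\Delta=\alpha W-P_iD^{-1}$. By (3),
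$$\Phi^\top A\Phi=\operatorname{diag}(\omega_a),\qquad\omega_a=\alpha-P_i/\hat P_a,$$
and $\omega_a$ is nonincreasing in $a$.

*Distant indices have large $|\omega_a|$.* Since $\|A_n^{-1}\|_F^2\le4h^2=16r/\eta^2$, fewer than $r$ eigenvalues of $A_n$ lie in $(-\eta/4,\eta/4)$. Exactly $i$ are positive. Hence $\operatorname{eig}_a(A_n)\ge\eta/4$ for $a\le i-r$, and $\operatorname{eig}_a(A_n)\le-\eta/4$ for $a\ge i+r$.

The matrix $\Delta$ has at most $r$ eigenvalues of each sign. Weyl's inequalities give $\operatorname{eig}_{a+r}(A_n)\le\operatorname{eig}_a(A)\le\operatorname{eig}_{a-r}(A_n)$, each whenever its indices are in range. With Fact 4, we conclude that
$$|\omega_a|\ge\eta/6\qquad\text{for }|a-i|\ge2r.\tag{4}$$

*An approximate null vector of $A$.* Let $v=\eta A_n^{-1}e_i$ and $\varepsilon=\|A_n^{-1}-A_0^{-1}\|_\star$. Since $A_0^{-1}e_i=e_i/\eta$, we have $\|v-e_i\|\le\varepsilon$. Moreover,
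$$Av=\eta e_i-\Delta v=\Delta(e_i-v),$$
so $\|Av\|\le\eta\varepsilon$. From $\operatorname{diag}(\omega_a)\Phi^{-1}v=\Phi^\top Av$ and (4),
$$\sum_{|a-i|\ge2r}(\Phi^{-1}v)_a^2\le72\,\varepsilon^2 .$$
Finally, $\Phi^{-1}=\Phi^\top W$ gives
$$\Phi^\top e_i-\Phi^{-1}v=\Phi^\top(\mathbb I-W)e_i+\Phi^{-1}(e_i-v).$$
On $\mathcal G\cap\Omega$, the sum in the statement is therefore at most $C\varepsilon^2+C\|(W-\mathbb I)e_i\|^2$. We have $\mathbb E[\mathbf 1_{\mathcal G}\varepsilon^2]\le C\kappa$ and $\mathbb E\|(W-\mathbb I)e_i\|^2=(p+1)/n\le2\kappa$. The event $\Omega\setminus\mathcal G$ contributes at most $2\mathbb P(\mathcal G^c)\le C\kappa$. ∎

### A.4 The upper bound

***Proof of Theorem 2.*** We choose $K,C_1,C_2,C_3$ in this order, each sufficiently large. The statistic is invariant under a common orthogonal transformation of the signals, so we may take $U=\mathbb I$. Under the alternative, time reversal lets us assume $\tau\le\lfloor T/2\rfloor$.

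The vectors $\zeta_l$ use only times after $3T/4$, and $X_t$ uses only earlier times. Thus $\zeta_l=D^{1/2}z_l$ for independent standard Gaussian vectors $z_l$, which are independent of $X_t$. By Fact 1, $\mathbb P(\Omega^c)\le\epsilon/8$ when $C_3$ is large. Given $W$, the vectors $Z$ and $Z'$ are independent, with
$$Z\sim\mathcal N(\nu,\Phi^\top\Phi),\qquad Z'\sim\mathcal N(0,\Phi^\top\Phi),\qquad\nu=\Phi^\top\theta,\qquad\theta=D^{-1/2}\mathbb EX_t .$$
Write $Q_B=\|Z_B\|^2-\|Z'_B\|^2$.

*Step 1: a few cells capture the signal.* Under $H_1(C_3\psi)$, let $t$ be the largest power of two not exceeding $\min(\tau,T/4)$. Then $t\ge\tau/4$. Hence $\theta=\sqrt{t/2}\,D^{-1/2}\delta$ is $s$-sparse, and $\|\theta\|^2\ge C_3\psi/8$. Put
$$\mathcal A=\bigcup_{i:\theta_i\ne0}\{a\in[p]:|a-i|<2r_i\},\qquad M=\sum_{a\notin\mathcal A}\phi_a\phi_a^\top .$$
By Lemma 2, $\mathcal A$ meets at most $3s$ cells.

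Changing the sign of one coordinate in every $z_l$ preserves their law and the event $\Omega$. It conjugates $M$ by the same sign change. So $\mathbb E[\mathbf 1_\Omega M]$ is diagonal. Since $n\ge T/10$, Lemmas 2 and 4 give
$$\mathbb E[\mathbf 1_\Omega\,\theta^\top M\theta]\le C(1/C_3+1/K)\|\theta\|^2,$$
with $C$ absolute. On $\Omega$ we have $\|\nu\|^2\ge\frac23\|\theta\|^2$. For $K$ and $C_3$ large, Markov's inequality shows that, with probability at least $1-\epsilon/4$, both $\Omega$ and
$$\|\nu_{\mathcal A}\|^2\ge\|\theta\|^2/2\tag{5}$$
hold. From now on, $c$ and $C$ may depend on $K$, but not on $C_1,C_2,C_3$.

*Step 2: weights for the cells.* Put $g=\psi/s$, so that $\lambda=C_1g$, and let
$$k_*=\frac{\psi^2}{s\max(s,L)}=\min(g^2,\ g\psi/L).$$
Call a cell of level $k$ *small* if $k\le k_*$, and *large* otherwise. Define
$$w_B=\begin{cases}|B|\,(e^{-g}+e^{-2g^2/k})&\text{if $B$ is small, of level $k$,}\\|B|&\text{if $B$ is large.}\end{cases}$$
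We claim that
$$\sum_{B\in\mathcal C}w_B\le C\psi^2/L.\tag{6}$$

By (1), $\log(1+m_kL/s^2)\le g^2/k$. Using $e^x-1\le xe^x$, we get
$$km_kL\le\psi^2e^{g^2/k}\qquad\text{for all }k.\tag{7}$$
If $k>k_*$, then $km_kL\le e\psi^2$. When $L\le s$, this follows from (7). When $L>s$, we have $ksL>\psi^2\ge k\min(s,m_k)L$, which forces $m_k<s$ and $km_kL\le\psi^2$. Lemma 2(3), applied at the smallest power of two above $k_*$, bounds the contribution of the large cells by $C\psi^2/L$.

If there is a small cell, then $g\ge1$. Also $g\ge\log(1+pL/s^2)$, so $pe^{-g}\le s^2/L\le\psi^2/L$. By Lemma 2(3) and (7), the small cells contribute at most
$$pe^{-g}+\frac{C\psi^2}{L}\sum_{k\le g^2}e^{-g^2/k}\le\frac{C\psi^2}L,$$
where $k$ runs over powers of two. This proves (6).

Put $x_0=L/(8\psi)\le1/8$. A small cell has $|B|\le2Kk_*$. So, for $C_1\ge8K$,
$$|B|\le\lambda^2\quad\text{and}\quad x_0\le\frac{\lambda}{32|B|}\qquad\text{for every small cell.}\tag{8}$$

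*Step 3: type I error.* Under $H_0$ we have $\nu=0$. Condition on a value of $W$ in $\Omega$. Then $Q_B$ is symmetric. If $d_j\le2$ are the eigenvalues of $\operatorname{Cov}Z_B$, then
$$\mathbb Ee^{xQ_B}=\prod_j(1-4x^2d_j^2)^{-1/2}\le e^{16x^2|B|}\qquad\text{for }|x|\le1/8.\tag{9}$$
The variable $f_\lambda(Q_B)$ is symmetric and no larger than $Q_B$ in modulus, so it obeys the same bound.

For a small cell we can do better. Put $x_1=\min(1/8,\lambda/(32|B|))$. By (8), $x_1\ge x_0$ and $x_1^{-2}\le1024|B|$. Since $(\cosh x-1)/x^2$ increases with $|x|$,
$$\mathbb Ee^{x_0f_\lambda(Q_B)}-1\le\frac{x_0^2}{x_1^2}\,\mathbb Ee^{x_1(|Q_B|-\lambda)}\le\frac{2x_0^2}{x_1^2}\,e^{-x_1\lambda/2}\le Cx_0^2w_B .$$
The last step uses $|B|\le2Kk$ for a cell of level $k$, and $C_1$ large. Thus $\mathbb Ee^{x_0f_\lambda(Q_B)}\le e^{Cx_0^2w_B}$ for every cell.

The joint covariance of the vectors $(Z_B,Z'_B)$ is at most $2\mathbb I$, and its diagonal blocks are at least $\frac23\mathbb I$. Fact 3 with $q=3$, together with (6), gives $\mathbb Ee^{x_0F_t/3}\le e^{CL}$. Hence
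$$\mathbb P(F_t>C_2\psi\mid W)\le\exp(CL-C_2L/24).$$
There are at most $2J\le2e^L$ statistics, and $L\ge1$. For $C_2$ large, the type I error is at most $\epsilon/4+2\mathbb P(\Omega^c)\le\epsilon/2$.

*Step 4: type II error.* Take $t$ as in Step 1, and condition on a value of $W$ for which $\Omega$ and (5) hold. By Anderson's inequality, $\|Z_B\|^2$ is stochastically larger than the independent variable $\|Z'_B\|^2$. Since $f_\lambda$ is odd and nondecreasing, $\mathbb Ef_\lambda(Q_B)\ge0$ for every cell. For the cells meeting $\mathcal A$, use $f_\lambda(x)\ge x-\lambda$ and $\mathbb EQ_B=\|\nu_B\|^2$. This gives
$$\mathbb EF_t\ge\|\theta\|^2/2-3C_1\psi.\tag{10}$$

The Gaussian Poincaré inequality and the Cauchy–Schwarz inequality give
$$\operatorname{Var}F_t\le8\sum_B\mathbb E\big[(\|Z_B\|^2+\|Z'_B\|^2)\mathbf 1\{|Q_B|>\lambda\}\big]\le C\|\nu\|^2+C\sum_B|B|\,\mathbb P(|Q_B|>\lambda)^{1/2}.$$
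We bound the terms of the last sum in three cases.

- A large cell contributes at most $w_B$.
- A small cell with $\|\nu_B\|^2>\lambda/2$ contributes at most $|B|\le\lambda^2\le2\lambda\|\nu_B\|^2$.
- For a small cell with $\|\nu_B\|^2\le\lambda/2$, write $Q_B=Q_B^0+2\langle\nu_B,Z_B-\nu_B\rangle+\|\nu_B\|^2$. Here $Q^0_B$ satisfies (9), and the middle term is centered Gaussian with variance at most $4\lambda$. So $\mathbb P(|Q_B|>\lambda)\le4\exp(-c\min(\lambda,\lambda^2/|B|))$. For $C_1$ large, the cell contributes at most $2w_B$.

By (6) and $\|\nu\|^2\le2\|\theta\|^2$, it follows that
$$\operatorname{Var}F_t\le C\big(\psi^2+C_1\psi\|\theta\|^2\big).$$
Recall that $\|\theta\|^2\ge C_3\psi/8$. For $C_3$ large, (10) and Chebyshev's inequality give $\mathbb P(F_t\le C_2\psi\mid W)\le\epsilon/4$. With Step 1, the type II error is at most $\epsilon/2$.

The only link needed between the true PSD and the cells was the inequality in Lemma 2(1). Its left side does not increase when the ratios $P_j/P_{j+1}$ increase. This proves the last assertion of the theorem. ∎

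### A.5 Estimation

***Proof of Proposition 1.*** By a volume argument, the unit ball of $e_1^\perp$ contains a $\frac12$-separated set $\mathcal V$ with at least $2^{p-1}$ points. For $0<x\le1/4$ and $v\in\mathcal V$, put $U_v=\exp\big(x(ve_1^\top-e_1v^\top)\big)$. This is a plane rotation, and
$$\|U_v-\mathbb I\|_F\le\sqrt2\,x,\qquad\|U_ve_1-e_1-xv\|\le x^2/2 .$$
The vectors $U_ve_1$ are therefore $x/4$-separated.

The matrix $N_v=D^{-1/2}U_vDU_v^\top D^{-1/2}$ has eigenvalues at least $1/\chi$, and $\|N_v-\mathbb I\|_F\le2\sqrt2\,\chi x$. By the formula for Gaussian relative entropy, the Kullback–Leibler divergence of the stream under $U_v$ from the stream under $U=\mathbb I$ is at most $C_\chi Tx^2$.

Choose $x^2=c'_\chi p/T$ so small that $x\le1/4$ and this divergence is at most $\frac14(p-1)\log2$. By Fano's inequality, any estimator of $v$ errs with probability at least $1-\frac14-\frac1{p-1}\ge\frac14$ for some $v$. Apply this to the element of $\mathcal V$ whose mean is nearest to $\hat\mu$. When it errs, the loss is at least $\|\hat\mu-\mu\|^2/P_1\ge x^2/64$. The maximal risk is thus at least $x^2/256$. ∎
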